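\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\apart}[1]{\begin{center}{\it #1}\end{center}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\one{\mathbf{1}}
\def\mE{\mathcal{E}}
\def\Risk{\operatorname{Risk}}
\def\tr{\operatorname{tr}}
\def\re{\operatorname{Re}}
\def\ols{\operatorname{ols}}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf\Large When Network Gradient Descent Beats the Global Estimator: Optimality of the Circle Network}
\end{center}
\begin{center}
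Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The network gradient descent (NGD) estimator is usually judged by how close it comes to the global estimator. We ask whether it can be more accurate than the global estimator, and which network makes it most accurate. The target is a coefficient of a possibly misspecified linear regression of growing dimension. The global estimator then has scaled risk $\sigma^2+b^2$, where $\sigma^2$ is due to variance and $b^2$ to bias. For isotropic predictors and large local samples, we prove that the smallest NGD risk over all balanced networks and learning rates is asymptotically
\[
\min_{a\ge0}\Big\{\sigma^2\,\frac a2\coth\frac a2+b^2\Big(\frac{a}{e^a-1}\Big)^2\Big\},
\]
and that the directed circle attains it. This value is below $\sigma^2+b^2$ whenever $b\neq0$. For large $|b|$ it grows only like $(\sigma^2/2)\log|b|$, and no network, balanced or not, has a smaller leading constant. Large undirected networks give no gain at all. The optimality rests on a sharp inequality for the resolvent of a nonnegative matrix, which does not depend on the size of the matrix.
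\end{abstract}

\csection{INTRODUCTION}

This article concerns the network gradient descent (NGD) method of Wu, Huang and Wang (2022). In this method, $N$ observations are divided among $M$ clients. Each client repeatedly averages the estimates of its neighbours and takes one gradient step on its own data. The limit is called the NGD estimator. It depends on the network and on the learning rate, and it differs from the global estimator computed from the pooled data.

The usual analysis treats this difference as an error. Yuan, Ling and Yin (2016) bounded it in terms of the learning rate and the spectral gap. Richards and Rebeschini (2019) showed when the centralized statistical rate is recovered. Wu, Huang and Wang (2022) proved that a small learning rate and a nearly balanced network make NGD as efficient as the global estimator. Vogels, Hendrikx and Jaggi (2023) and Takezawa, Koloskova and Stich (2026) replaced the spectral gap by finer spectral quantities. Versini, Mangold and Dieuleveut (2026) computed the difference to first order and removed it by extrapolation. One exception to this view is Zhu et al.\ (2023), who argued that decentralized stochastic gradient descent (SGD) regularizes sharpness.

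The global estimator, however, has an error of its own. When a linear model with $p$ predictors is only an approximation, an ordinary least squares (OLS) coefficient can have a bias of order $p/N$. This matters once $p$ is of order $\sqrt N$. Chang, Kuchibhotla and Rinaldo (2023) corrected the bias explicitly, for $p$ up to about $N^{2/3}$. One-pass least squares SGD avoids it, because no observation is used twice; see Bach and Moulines (2013) and, for nearly linear dimension, Agrawalla, Balasubramanian and Ghosal (2025). NGD reuses every observation infinitely often, but the network decides how much of an observation's influence comes back to its owner. Two questions follow. {\it Can NGD be more accurate than the global estimator? If so, which network is the best?} Table \ref{tab:lit} relates them to earlier work.

\begin{table}[h]\small
\centering
\caption{\label{tab:lit}The closest literature, by network, treatment of the OLS bias, and type of result.}
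\begin{tabular}{cccc}
\hline
Literature & Network & OLS Bias & Result\\
\hline
Wu et al.\ (2022) & weakly balanced & negligible & matches global estimator\\
Versini et al.\ (2026) & symmetric & not considered & expansion about global optimum\\
\hline
Chang et al.\ (2023) & none & subtracted & normal approximation\\
Agrawalla et al.\ (2025) & none & avoided & normal approximation\\
\hline
{\bf This Article} & {\bf optimized} & {\bf reduced by network} & {\bf exact optimal risk}\\
\hline
\end{tabular}
\end{table}

We answer both questions for isotropic predictors and large local samples. First, we show that a network multiplies the variance and the bias of OLS by two explicit factors. The bias factor is a discounted count of the closed walks of the network. Second, we find the sharp trade-off between the two factors. This is the main mathematical step, and it holds for every nonnegative matrix of spectral radius one. Third, we deduce that the directed circle is an asymptotically optimal network, and that its risk can be of order $\log N$ while that of OLS is a power of $N$. Large undirected networks and rapidly mixing balanced networks give no improvement. To our knowledge, neither the inequality nor the optimal risk has appeared before.

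Section 2 states the results. Section 3 evaluates them numerically, and Section 4 lists what remains open. The Appendix contains the proofs.

\csection{METHODOLOGY}

\csubsection{The Model and the Risk}

Let $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le N$, be independent copies of $(X,Y)$, whose law may depend on $N$. Write $\Sigma=E(XX^\top)$. The minimizer of the expected squared loss is $\theta_0=\Sigma^{-1}E(XY)$. The residual $\varepsilon=Y-X^\top\theta_0$ satisfies $E(X\varepsilon)=0$, but we do not assume $E(\varepsilon|X)=0$. The target is $u^\top\theta_0$ for a given unit vector $u$. Define
\[
\psi=u^\top\Sigma^{-1}X\varepsilon,\qquad \sigma^2=E\psi^2,\qquad b=N^{-1/2}E\big(\psi\,X^\top\Sigma^{-1}X\big).
\]
Throughout, we assume that for some constants $0<\kappa\le1\le K$,
\begin{equation}\label{eq:cond}
\kappa I\preceq\Sigma\preceq I,\qquad \|X\|^2\le Kp,\qquad|\varepsilon|\le K,\qquad\sigma^2\ge1/K .
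\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $K$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

{\sc Example 1.} Let $\zeta_0,\dots,\zeta_p$ be independent uniform signs, and let $s=(1+\zeta_0/2)^{1/2}$. Put $X=(\zeta_1,s\zeta_2,\dots,s\zeta_p)^\top$, $\varepsilon=\zeta_0\zeta_1$ and $u=(1,0,\dots,0)^\top$. Here $\zeta_1$ is a randomized treatment, whose effect differs between two subpopulations. Then (\ref{eq:cond}) holds with $\Sigma=I$, and we have $\sigma=1$ and $b=(p-1)/(2\sqrt N)$. This is a regression adjustment bias of the kind described by Freedman (2008).

Each client holds $n=N/M$ observations. Let $\wh\Sigma^{(m)}_{xx}$ and $\wh\Sigma^{(m)}_{xy}$ be the averages of $X_iX_i^\top$ and $X_iY_i$ on client $m$. A {\it network} is any nonrandom row-stochastic matrix $W=(w_{mk})\in\mathbb R^{M\times M}$. Unequal weights and self-loops are allowed. The network is {\it balanced} if its columns also sum to one. The {\it circle} has $w_{m,m+1}=1$, with indices taken modulo $M$. For a learning rate $\alpha\in(0,1)$, the NGD iteration is
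\begin{equation}\label{eq:ngd}
\wh\theta^{(t+1,m)}=\big(I-\alpha\wh\Sigma^{(m)}_{xx}\big)\sum_{k}w_{mk}\wh\theta^{(t,k)}+\alpha\wh\Sigma^{(m)}_{xy}.
\end{equation}

Let $\mE$ be the event that $\|\wh\Sigma^{(m)}_{xx}-\Sigma\|\le\kappa/2$ for all $m$. It does not depend on $W$ or $\alpha$. On $\mE$ we have $\|I-\alpha\wh\Sigma^{(m)}_{xx}\|\le1-\alpha\kappa/2$, so (\ref{eq:ngd}) converges to a unique limit $\wh\theta^{(m)}$. We measure its accuracy by
\[
\Risk(W,\alpha)=\frac NM\sum_{m=1}^M E\Big[\big\{u^\top(\wh\theta^{(m)}-\theta_0)\big\}^2\,1_{\mE}\Big].
\]
For $M=1$ the limit is the global estimator $\wh\theta_{\ols}$, and we write $\Risk_{\ols}$ for its risk. If $E(\varepsilon|X)=0$ and the conditional variance is constant, then NGD is linear and conditionally unbiased. The Gauss--Markov theorem excludes any improvement in that case.

\csubsection{The Variance Factor and the Bias Factor}

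Write $\gamma=1-\alpha$, and define the stochastic matrices $R=\alpha(I-\gamma W)^{-1}$ and $\wt R=WR$. When $\Sigma=I$, the entry $R_{mk}$ is the first-order weight of client $k$ in the estimate of client $m$. The entry $\wt R_{kk}$ is the weight of client $k$ in the point at which its own gradient is evaluated. Define
\[
V=\|R\|_F^2,\qquad B_m=M\sum_kR_{mk}\wt R_{kk},\qquad B=\frac1M\sum_mB_m .
\]
We call $V$ the {\it variance factor} and $B$ the {\it bias factor}. The ratio $M/V$ is a relative of the effective number of neighbours of Vogels, Hendrikx and Jaggi (2023). The rows of $R$ are probability vectors with $R_{mm}\ge\alpha$, so
\begin{equation}\label{eq:Vlow}
V\ge\max(1,M\alpha^2).
\end{equation}
Finally, let $\eta_n^2=p/n+p^3(\log N)^2/n^2$, and let $\eta_N$ be the same quantity with $n=N$.

\begin{theorem}\label{thm:exp}
(Risk Expansion) Assume $p\log N\le cn$. Then $P(\mE)\ge1-2N^{-10}$, and
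\[
\big|\Risk_{\ols}^{1/2}-(\sigma^2+b^2)^{1/2}\big|\le C\eta_N .
\]
If also $\Sigma=I$, then for every network $W$ and every $\alpha\in(0,1)$,
\[
\Big|\Risk(W,\alpha)^{1/2}-\Big(\sigma^2V+\frac{b^2}M\sum_mB_m^2\Big)^{1/2}\Big|\le C\eta_n\sqrt\Gamma,
\]
where $\Gamma=V$ if $W$ is balanced and $\Gamma=M$ otherwise.
\end{theorem}

\noindent
Appendix B.1 proves Theorem \ref{thm:exp}. The statement about OLS is a version of a known expansion; see Chang, Kuchibhotla and Rinaldo (2023). The statement about NGD involves no spectral gap, so we may optimize over networks. Note that $M^{-1}\sum_mB_m^2\ge B^2$. For a balanced network, $B$ equals
\begin{equation}\label{eq:T}
T=\tr\wt R=\alpha\sum_{t\ge1}\gamma^{t-1}\tr(W^t).
\end{equation}
Thus the bias is carried by closed walks, and long walks are discounted. A larger learning rate discounts them more heavily, but it also discounts the data of distant clients. The next subsection quantifies this conflict.

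\csubsection{A Sharp Trade-off}

For $a>0$, define
\[
\beta(a)=\frac a{e^a-1},\qquad v(a)=\frac a2\coth\frac a2=\beta(a)+\frac a2,
\]
and set $\beta(0)=v(0)=1$. The function $\beta$ is decreasing. Write $\gamma=e^{-h}$. On a circle with $\ell$ clients, $R_{m,m+j}=\alpha\gamma^j/(1-\gamma^\ell)$ for $0\le j<\ell$. Its two factors are therefore
\begin{equation}\label{eq:circle}
V_\ell=\ell\,\frac{1-\gamma}{1+\gamma}\cdot\frac{1+\gamma^\ell}{1-\gamma^\ell}=\frac{v(h\ell)}{v(h)},\qquad
T_\ell=\frac{\ell\alpha\gamma^{\ell-1}}{1-\gamma^\ell}=\frac{\beta(h\ell)}{\beta(h)} .
\end{equation}
The quantities $V=\|R\|_F^2$ and $T=\tr(WR)$ make sense for every entrywise nonnegative matrix of spectral radius one. We need this generality to treat unbalanced networks. Let $Q_\ell(z)=\ell/2+\sum_{t=1}^{\ell-1}(\ell-t)z^t$.

\begin{theorem}\label{thm:ineq}
(Extremal Property of Circles) Let $W$ be a nonnegative square matrix of any size with spectral radius one, and let $\alpha\in(0,1)$. Then for every integer $\ell\ge2$,
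\[
V+\Lambda_\ell T\ge V_\ell+\Lambda_\ell T_\ell,\qquad\text{where}\quad
\Lambda_\ell=\frac{\gamma}{1+\gamma}\Big\{\frac{Q_\ell(1/\gamma)}{Q_\ell(\gamma)}-1\Big\}>0 .
\]
\end{theorem}

\begin{corollary}\label{cor:curve}
(Trade-off Curve) Under the same conditions, there exists $a>0$ such that $V\ge\gamma\,v(a)$ and $T\ge\beta(a)$.
\end{corollary}

\noindent
Both results are proved in Appendix B.2. By Theorem \ref{thm:ineq}, at a given learning rate no balanced network improves one factor of a circle without worsening the other. A classical relative is the fact that the circle minimizes Kemeny's constant (Levene and Loizou, 2002; Doyle, 2009). That fact concerns $T$ alone, for a fixed size and $\alpha\to0$, and gives no control of the cost in $V$. Our proof combines an auxiliary function with a trace formula, in the manner of linear programming bounds such as that of Cohn and Elkies (2003). The function is built from Fej\'er kernels, a standard tool for power sums (Montgomery, 1994).

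\csubsection{The Optimal Network}

Define
\[
r(\sigma,b)=\min_{a\ge0}\big\{\sigma^2v(a)+b^2\beta(a)^2\big\},
\]
and let $a^*$ be a minimizer. Near zero, $v(a)=1+O(a^2)$ and $\beta(a)=1-a/2+O(a^2)$. The bias falls at first order, while the variance rises only at second order. Hence $a^*>0$ and $r(\sigma,b)<\sigma^2+b^2$ whenever $b\ne0$.

\begin{theorem}\label{thm:main}
(Optimal Risk) Assume $\Sigma=I$ and $b\neq0$. Let $N\to\infty$ with $\eta_n\to0$ and $\log(2+|b|)=o(M)$. Then $\Risk_{\ols}=\{1+o(1)\}(\sigma^2+b^2)$, and the following statements hold.

(1) The circle with $\alpha=1-e^{-a^*/M}$ has risk $\{1+o(1)\}\,r(\sigma,b)$.

(2) The infimum of $\Risk(W,\alpha)$ over all balanced networks and all $\alpha\in(0,1)$ is $\{1+o(1)\}\,r(\sigma,b)$.

(3) If $|b|\to\infty$ and $M\eta_n^2=O(1)$, then the infimum over all networks and all $\alpha\in(0,1)$ is $\{1+o(1)\}\,r(\sigma,b)=\{1+o(1)\}(\sigma^2/2)\log|b|$.
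\end{theorem}

\noindent
See Appendix B.3 for the proof. We draw two conclusions. First, the best learning rate is about $a^*/M$. Lowering it further brings NGD closer to the global estimator, and eventually gives up the whole gain. Second, the gain can be large. In Example 1, take $p\asymp N^{0.54}$ and $M\asymp N^{0.1}$. Then OLS has a risk of order $N^{0.08}$. The circle has risk $\{0.02+o(1)\}\log N$, and no network has a smaller leading constant.

\medskip\noindent
{\bf Remark.} The trade-off applies to the estimates held by the clients. If an extra phase computes their exact average, then on a balanced network the square root of its risk is $(\sigma^2+b^2B^2)^{1/2}+O(\eta_n\sqrt V)$; see Appendix B.1. As with the iterate averaging of Polyak and Juditsky (1992), the variance factor disappears. The bias factor is unchanged. Note also that the gain concerns a given contrast. Summed over an orthonormal basis of vectors $u$, the squared bias $b^2$ is $O(p^2/N)$, which is negligible against a total variance of order $p$.

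\csubsection{Other Network Structures}

We next examine three families, with $\Sigma=I$ and $M\to\infty$. The claims are verified in Appendix B.4.

{\sc Case 1. (Circle-Type Network)} Let client $m$ give weight $1/D$ to each of the clients $m+1,\dots,m+D$, as in Wu, Huang and Wang (2022). Fix $D$ and $a>0$, and take $\alpha=a(D+1)/(2M)$. Then $V\to v(a)$ and $B_m=B\to\beta(a)$. Hence every circle-type network of fixed in-degree traces the optimal curve.

{\sc Case 2. (Undirected Network)} Let $w_{mk}=c_{mk}/\sum_lc_{ml}$ with $c_{mk}=c_{km}\ge0$. This covers the central-client network and all symmetric networks. Then $B\ge1-\alpha$. If $M\eta_n^2\to0$ and $b^2=o(M)$, it follows that $\Risk(W,\alpha)\ge\{1-o(1)\}\Risk_{\ols}$, uniformly over undirected networks and learning rates.

{\sc Case 3. (Rapidly Mixing Network)} Let $W$ be balanced, and let all its eigenvalues but one have modulus at most $\rho$. Suppose that $(1-\rho)\sqrt M/\log M\to\infty$, $\eta_n\to0$ and $b=O(1)$. Then again $\Risk(W,\alpha)\ge\{1-o(1)\}\Risk_{\ols}$, uniformly in $\alpha$. A large spectral gap therefore rules out the gain.

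\csubsection{Locally Over-Parameterized Problems}

Theorem \ref{thm:main} requires $\Sigma=I$ and a local sample size well above $p$. Neither is needed for the circle to outperform OLS. The next result allows any $\Sigma$ satisfying (\ref{eq:cond}) and any $n\ge1$.

\begin{proposition}\label{prop:over}
(Small Local Samples) Assume $\log N\le cM$ and $p\log N\le cN$. Use the circle with $\alpha=5\log N/(\kappa M)$. There is an event $\mathcal F$ with $P(\mathcal F)\ge1-N^{-2}$ on which NGD converges, and for every $m$,
\[
N\,E\Big[\big\{u^\top(\wh\theta^{(m)}-\theta_0)\big\}^2\,1_{\mathcal F}\Big]\le C\log N .
\]
\end{proposition}

\noindent
The proof, in Appendix B.5, applies the standard martingale argument for one-pass least squares SGD to one lap of the circle. For comparison, suppose that $|b|\asymp p/\sqrt N\to\infty$ and $p(\log N)^2=o(N)$. Then $\eta_N=o(|b|)$, and Theorem \ref{thm:exp} with one client gives $\Risk_{\ols}\asymp p^2/N$.

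\csection{NUMERICAL STUDIES}

Table \ref{tab:num} evaluates the limiting formulas for $\sigma=1$. Its entries come from the closed forms and are not simulation results. When the bias of OLS equals its standard deviation, the circle lowers the risk by about one third. When the bias is five times the standard deviation, the risk falls by a factor of twelve. The optimal $a$ changes slowly with $b$, and a fixed choice is also useful. For example, $a=1$ adds $8\%$ to the variance and removes $66\%$ of the squared bias.

\begin{table}[h]
\centering
\caption{\label{tab:num}Limiting risks for $\sigma=1$, with $a$ equal to $a^*$ rounded to one decimal.}
\begin{tabular}{cccccc}
\hline
$|b|$ & $a$ & $v(a)$ & $\beta(a)$ & Circle & OLS\\
\hline
0.5 & 0.8 & 1.05 & 0.653 & 1.16 & 1.25\\
1 & 1.5 & 1.18 & 0.431 & 1.37 & 2\\
2 & 2.4 & 1.44 & 0.239 & 1.67 & 5\\
5 & 3.5 & 1.86 & 0.109 & 2.16 & 26\\
10 & 4.4 & 2.25 & 0.055 & 2.55 & 101\\
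\hline
\end{tabular}
\end{table}

\csection{CONCLUDING REMARKS}

The global estimator does not bound the accuracy of NGD. A directed network can weaken the feedback of each observation on itself, which is the source of the leading OLS bias. We have found the least variance that a balanced network must pay for a given reduction of this bias, and the circle pays exactly that amount.

Three problems remain open. First, when $b$ is bounded, we prove optimality only among balanced networks. We do not know whether an unbalanced directed network can do better in that regime. Second, the lower bounds require $\Sigma=I$ and $\eta_n\to0$, so the exact optimum is unknown in the setting of Proposition \ref{prop:over}. Third, we consider only the squared loss and homogeneous data. For other losses, the third derivative contributes a further bias, and the best network may change.

\begin{center}{\bf\large REFERENCES}\end{center}
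{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agrawalla, B., Balasubramanian, K., and Ghosal, P. (2025), ``Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$,'' arXiv:2510.19734.
\item Bach, F., and Moulines, E. (2013), ``Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$,'' {\it Advances in Neural Information Processing Systems}, 26.
\item Chang, W., Kuchibhotla, A. K., and Rinaldo, A. (2023), ``Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$,'' arXiv:2307.00795.
\item Cohn, H., and Elkies, N. (2003), ``New upper bounds on sphere packings I,'' {\it Annals of Mathematics}, 157, 689--714.
\item Doyle, P. G. (2009), ``The Kemeny constant of a Markov chain,'' arXiv:0909.2636.
\item Freedman, D. A. (2008), ``On regression adjustments to experimental data,'' {\it Advances in Applied Mathematics}, 40, 180--193.
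\item Levene, M., and Loizou, G. (2002), ``Kemeny's constant and the random surfer,'' {\it American Mathematical Monthly}, 109, 741--745.
\item Montgomery, H. L. (1994), {\it Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis}, American Mathematical Society.
\item Polyak, B. T., and Juditsky, A. B. (1992), ``Acceleration of stochastic approximation by averaging,'' {\it SIAM Journal on Control and Optimization}, 30, 838--855.
\item Richards, D., and Rebeschini, P. (2019), ``Optimal statistical rates for decentralised non-parametric regression with linear speed-up,'' {\it Advances in Neural Information Processing Systems}, 32.
\item Takezawa, Y., Koloskova, A., and Stich, S. U. (2026), ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154.
\item Tropp, J. A. (2012), ``User-friendly tail bounds for sums of random matrices,'' {\it Foundations of Computational Mathematics}, 12, 389--434.
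\item Versini, L., Mangold, P., and Dieuleveut, A. (2026), ``Tight analysis of decentralized SGD: a Markov chain perspective,'' arXiv:2601.07021.
\item Vogels, T., Hendrikx, H., and Jaggi, M. (2023), ``Beyond spectral gap (extended): the role of the topology in decentralized learning,'' arXiv:2301.02151.
\item Wu, S., Huang, D., and Wang, H. (2022), ``Network gradient descent algorithm for decentralized federated learning,'' arXiv:2205.08364.
\item Yuan, K., Ling, Q., and Yin, W. (2016), ``On the convergence of decentralized gradient descent,'' {\it SIAM Journal on Optimization}, 26, 1835--1854.
\item Zhu, T., He, F., Chen, K., Song, M., and Tao, D. (2023), ``Decentralized SGD and average-direction SAM are asymptotically equivalent,'' {\it International Conference on Machine Learning}.
\end{list}}

\begin{center}{\bf\large APPENDIX A: TECHNICAL LEMMAS}\end{center}
\setcounter{equation}{0}
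\renewcommand{\theequation}{A.\arabic{equation}}

Write $Z_i=X_iX_i^\top-\Sigma$, $H_m=\wh\Sigma^{(m)}_{xx}-\Sigma$ and $e_m=\wh\theta^{(m)}-\theta_0$. Let $\xi_m$ be the average of $X_i\varepsilon_i$ on client $m$. By (\ref{eq:cond}), for every fixed vector $x$,
\begin{equation}\label{eq:mom}
\|Z_i\|\le Kp,\qquad EZ_i^2\preceq KpI,\qquad E(x^\top X\varepsilon)^2\le K^2\|x\|^2 .
\end{equation}

\begin{lemma}\label{lem:event}
Assume $p\log N\le cn$. Let $\delta=6(Kp\log N/n)^{1/2}$ and $\mE_0=\{\max_m\|H_m\|\le\delta\}$. Then $\mE_0\subset\mE$ and $P(\mE_0^c)\le2N^{-10}$.
\end{lemma}

\begin{proof}
For small $c$ we have $\delta\le\kappa/2$ and $p\le n$. We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centred symmetric $p\times p$ matrices with $\|Z_i\|\le L$, it states that
\[
P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2p\exp\Big\{-\frac{t^2/2}{\|\sum EZ_i^2\|+Lt/3}\Big\}.
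\]
With (\ref{eq:mom}), this gives $P(\|H_m\|>\delta)\le2p\exp\{-n\delta^2/(3Kp)\}=2pN^{-12}$. Now sum over $m$.
\end{proof}

Define the block matrices $G=\alpha\sum_{t\ge0}W^t\otimes(I-\alpha\Sigma)^t$ and $\wt G=(W\otimes I)G$. Define the stochastic matrices $F=\alpha\kappa\{I-(1-\alpha\kappa)W\}^{-1}$ and $\wt F=WF$. The $p\times p$ blocks of $G$ and $\wt G$ are symmetric, and
\begin{equation}\label{eq:dom}
\|G_{mk}\|\le F_{mk}/\kappa,\qquad\|\wt G_{mk}\|\le\wt F_{mk}/\kappa .
\end{equation}
Put
\[
L_m=\sum_ku^\top G_{mk}\xi_k,\qquad \mu_m=\frac1n\sum_kE\big\{(u^\top G_{mk}X)(X^\top\wt G_{kk}X)\varepsilon\big\}.
\]

\begin{lemma}\label{lem:exp}
Assume $p\log N\le cn$. Let $\Gamma=\|F\|_F^2$ if $W$ is balanced, and $\Gamma=M$ otherwise. Then
\[
n\sum_mE\big(u^\top e_m1_{\mE}-L_m+\mu_m\big)^2\le C\eta_n^2\Gamma .
\]
\end{lemma}

\begin{proof}
Let $s_k=\sum_l\wt F_{kl}^2$. If $A$ is a convex combination of powers of $W$, possibly infinite, then
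\begin{equation}\label{eq:Gamma}
\one^\top As\le\Gamma .
\end{equation}
Indeed, $s_k\le1$ gives the bound $M$. For balanced $W$, we have $\one^\top As=\|WF\|_F^2\le\|F\|_F^2$. In both cases $\Gamma\ge1$.

Stack the vectors $e_m$ and $\xi_m$, and let $H=\operatorname{diag}(H_1,\dots,H_M)$ and $y=(W\otimes I)e$. On $\mE$, the fixed point equation is $e_m=(I-\alpha\Sigma)y_m+\alpha(\xi_m-H_my_m)$. Hence $e=G(\xi-Hy)$ and $y=\wt G(\xi-Hy)$. Substituting the second identity into the first gives
\[
u^\top e_m=L_m-U_m+\rho_m,\qquad U_m=u^\top(GH\wt G\xi)_m,\qquad\rho_m=u^\top(GH\wt GHy)_m .
\]
The quantity to be bounded is therefore
\[
u^\top e_m1_{\mE}-L_m+\mu_m=-(U_m-\mu_m)+\rho_m1_{\mE_0}+(u^\top e_m1_{\mE}-L_m+U_m)1_{\mE_0^c}.
\]
We treat the three terms in turn.

{\sc Step 1.} For an observation $i$ on client $k$ and an observation $j$ on client $l$, let $f_{ij}=u^\top G_{mk}Z_i\wt G_{kl}X_j\varepsilon_j$. Then $U_m=n^{-2}\sum_{i,j}f_{ij}$, and $E(X\varepsilon)=0$ gives $EU_m=\mu_m$. By (\ref{eq:mom}) and (\ref{eq:dom}),
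\[
Ef_{ij}^2\le CpF_{mk}^2\wt F_{kl}^2\quad(i\ne j),\qquad Ef_{ii}^2\le Cp^2F_{mk}^2\wt F_{kk}^2 .
\]
The diagonal terms are independent. An off-diagonal term has conditional mean zero given either of its two observations. Thus off-diagonal terms with different sets $\{i,j\}$ are uncorrelated. Since $F_{mk}^2\le F_{mk}$, we obtain $\operatorname{var}(U_m)\le C(pn^{-2}+p^2n^{-3})(Fs)_m$. By $p\le n$ and (\ref{eq:Gamma}), $n\sum_m\operatorname{var}(U_m)\le C(p/n)\Gamma$.

{\sc Step 2.} Let $\bar y_k=\|y_k\|$ and $z_k=\|(\wt G\xi)_k\|$. Independence gives $Ez_k^2\le C(p/n)s_k$. On $\mE_0$ we have $\bar y\le z+\wt F\bar y/2$ entrywise, so $\bar y\le\sum_{j\ge0}2^{-j}\wt F^jz$. Consequently,
\[
|\rho_m|\le2(\delta/\kappa)^2(Az)_m,\qquad A=F\wt F\sum_{j\ge0}2^{-j-1}\wt F^j .
\]
The matrix $A$ is a convex combination of powers of $W$. Jensen's inequality and (\ref{eq:Gamma}) give
\[
n\sum_mE(\rho_m^21_{\mE_0})\le C\delta^4p\,\one^\top As\le Cp^3(\log N)^2n^{-2}\,\Gamma .
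\]

{\sc Step 3.} We always have $\|\xi_k\|\le C\sqrt p$ and $\|H_k\|\le Kp$. On $\mE$, the contraction bound gives $\max_m\|e_m\|\le(2/\kappa)\max_k\|\xi_k\|$. So the third term is at most $Cp^{3/2}1_{\mE_0^c}$ in absolute value. By Lemma \ref{lem:event}, it contributes at most $CNp^3N^{-10}\le C\eta_n^2$.
\end{proof}

Let $\omega_k=\sum_mR_{mk}$. Then $\omega_k\ge\alpha$ and $B=\sum_k\omega_k\wt R_{kk}$.

\begin{lemma}\label{lem:omega}
For every network $W$ and every stationary distribution $\pi$ of $W$, we have $\sum_k\pi_k/\omega_k\le1$.
\end{lemma}

\begin{proof}
The identity $R=\alpha I+\gamma RW$ gives $\omega_k=\alpha+\gamma\sum_m\omega_mw_{mk}$. Multiply by $f_k=\pi_k/\omega_k$ and sum over $k$:
\[
1=\alpha\sum_kf_k+\gamma\sum_{m,k}\omega_mw_{mk}f_k .
\]
In the double sum, keep only the pairs with $\pi_mw_{mk}>0$. For these pairs $f_m,f_k>0$. By Jensen's inequality and stationarity, the double sum is at least
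\[
\sum\pi_mw_{mk}\frac{f_k}{f_m}\ge\exp\Big\{\sum\pi_mw_{mk}(\log f_k-\log f_m)\Big\}=1 .
\]
Hence $\alpha\sum_kf_k\le1-\gamma=\alpha$.
\end{proof}

\begin{center}{\bf\large APPENDIX B: PROOFS OF THE MAIN RESULTS}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\apart{B.1. Proof of Theorem \ref{thm:exp}}

Lemma \ref{lem:event} gives the bound on $P(\mE)$. Since $N/M=n$ and $EL_m=0$, Lemma \ref{lem:exp} and the triangle inequality give
\[
\Big|\Risk(W,\alpha)^{1/2}-\Big\{n\sum_m(EL_m^2+\mu_m^2)\Big\}^{1/2}\Big|\le C\eta_n\sqrt\Gamma .
\]
For one client, $G=\wt G=\Sigma^{-1}$ and $\Gamma=1$, and the expression in braces is $\sigma^2+b^2$. For $\Sigma=I$ we may take $\kappa=1$. Then $F=R$, $G=R\otimes I$ and $\wt G=\wt R\otimes I$. Hence $nEL_m^2=\sigma^2\sum_kR_{mk}^2$ and $\mu_m=bB_m/\sqrt N$. This proves the theorem.

For the Remark in Subsection 2.4, let $W$ be balanced. The average of $L_m-\mu_m$ over the clients is $N^{-1}\sum_iu^\top X_i\varepsilon_i-bB/\sqrt N$. Its second moment is $(\sigma^2+b^2B^2)/N$. By Jensen's inequality, the average of the remainders in Lemma \ref{lem:exp} has second moment at most $C\eta_n^2V/N$. Finally, $b$ is linear in $u$ and $|b|\le K^2p/\sqrt N$ for every unit $u$, which bounds the sum of $b^2$ over an orthonormal basis. \qed

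\apart{B.2. Proof of Theorem \ref{thm:ineq} and Corollary \ref{cor:curve}}

{\sc Step 1. (Two Polynomials)} For $|z|=1$ and $j\ge1$, Fej\'er's identity reads
\begin{equation}\label{eq:fejer}
2\re Q_j(z)=|1+z+\dots+z^{j-1}|^2 .
\end{equation}
By the minimum principle, $\re Q_j\ge0$ on the closed unit disc. Write $Q=Q_\ell$, and define
\[
g(z)=\frac{Q(z)-Q(\gamma)}{z-\gamma}=\sum_{i,j\ge0}(\ell-1-i-j)_+\,\gamma^iz^j
=\sum_{i=0}^{\ell-2}\gamma^i\Big\{Q_{\ell-1-i}(z)+\frac{\ell-1-i}2\Big\}.
\]
Thus $g(z)=\sum_{j=0}^{\ell-2}g_jz^j$ has positive coefficients, and $\re g\ge0$ on the closed unit disc. Since $1/\gamma-\gamma=\alpha(1+\gamma)/\gamma$, we also have $\Lambda_\ell=\alpha g(1/\gamma)/Q(\gamma)>0$.

{\sc Step 2. (The Auxiliary Function)} Let $\Phi(z)=zg(z)/(1-\gamma z)$. For $|z|\le1$,
\begin{align}
Q(\gamma)+|1-\gamma z|^2\re\Phi(z)&=Q(\gamma)+\re\big\{(z-\gamma|z|^2)g(z)\big\}\nonumber\\
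&=\re Q(z)+\gamma(1-|z|^2)\re g(z)\ \ge\ 0 .\label{eq:key}
\end{align}
At $z=1$ this expression equals $Q(1)=\ell^2/2$. The eigenvalues $\lambda_j$ of $W$ lie in the closed unit disc. By the Perron--Frobenius theorem, one of them equals $1$. Evaluate (\ref{eq:key}) at $\lambda_j$, multiply by $\alpha^2/|1-\gamma\lambda_j|^2$, and sum over $j$ with algebraic multiplicities. This gives
\begin{equation}\label{eq:sum}
Q(\gamma)\sum_j\Big|\frac{\alpha}{1-\gamma\lambda_j}\Big|^2+\alpha^2\tr\Phi(W)\ \ge\ \frac{\ell^2}2 .
\end{equation}

{\sc Step 3. (Bounding the Two Terms)} The numbers $\alpha/(1-\gamma\lambda_j)$ are the eigenvalues of $R$. By Schur's inequality, the sum of their squared moduli is at most $\|R\|_F^2=V$. Next, $\Phi(z)=\sum_{t\ge1}\varphi_tz^t$ for $|z|<1/\gamma$, where
\[
\varphi_t=\gamma^{t-1}\sum_{j\le t-1}g_j\gamma^{-j}\le\gamma^{t-1}g(1/\gamma),
\]
with equality for $t\ge\ell-1$. As $W$ is nonnegative, $\tr(W^t)\ge0$ for all $t$. By (\ref{eq:T}), $\alpha^2\tr\Phi(W)\le\alpha g(1/\gamma)T$. Dividing (\ref{eq:sum}) by $Q(\gamma)$, we obtain
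\begin{equation}\label{eq:lin}
V+\Lambda_\ell T\ge\frac{\ell^2}{2Q(\gamma)} .
\end{equation}

{\sc Step 4. (Equality)} Let $W$ be the circle with $\ell$ clients. Its eigenvalues are the $\ell$th roots of unity. By (\ref{eq:fejer}), the expression (\ref{eq:key}) vanishes at all of them except $1$, so (\ref{eq:sum}) is an equality. The matrix $R$ is normal, so Schur's inequality is an equality. Finally, $\tr(W^t)=0$ for $1\le t<\ell$, so the bound on $\tr\Phi(W)$ is an equality. The right side of (\ref{eq:lin}) therefore equals $V_\ell+\Lambda_\ell T_\ell$. This proves Theorem \ref{thm:ineq}.

{\sc Step 5. (The Corollary)} Schur's inequality gives $V\ge1=V_1$, and $V_\ell\to\infty$ as $\ell\to\infty$. Choose $\ell\ge2$ with $V_{\ell-1}\le V<V_\ell$, and put $a=h\ell$. Theorem \ref{thm:ineq} forces $T>T_\ell$, and $T_\ell\ge\beta(a)$ by (\ref{eq:circle}). Since $\beta$ is decreasing,
\[
v(a)\le v(a-h)+\frac h2=v(h)V_{\ell-1}+\frac h2\le V\Big\{v(h)+\frac h2\Big\}=\frac{Vh}{\alpha}\le\frac V\gamma .
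\]
The last inequality uses $h\le e^h-1=\alpha/\gamma$. \qed

\apart{B.3. Proof of Theorem \ref{thm:main}}

Since $p\log N/n\le\eta_n\to0$, Theorem \ref{thm:exp} applies. It gives the statement about OLS, because $\eta_N\le\eta_n$. Write $r=r(\sigma,b)$, and recall that $1/K\le\sigma^2\le K^2$.

{\sc Step 1. (The Size of $r$)} Let $|b|\to\infty$. For $a=\log|b|+\log\log|b|$, we have $|b|\beta(a)\to1$ and $v(a)\le1+a/2$. Conversely, $a\le\log|b|$ implies $b^2\beta(a)^2\ge(\log|b|)^2$, and $a>\log|b|$ implies $v(a)\ge(\log|b|)/2$. Hence
\begin{equation}\label{eq:rlog}
r(\sigma,b)=\{1+o(1)\}(\sigma^2/2)\log|b|\qquad\text{as }|b|\to\infty .
\end{equation}
Together with $r\le\sigma^2+b^2$, this gives $r\le C\log(2+|b|)$ for all $b$. Thus $r=o(M)$ and $a^*\le2r/\sigma^2=o(M)$.

{\sc Step 2. (The Circle)} Here $h=a^*/M\to0$. By (\ref{eq:circle}), $V=\{1+o(1)\}v(a^*)$ and $B_m=T=\{1+o(1)\}\beta(a^*)$. The error in Theorem \ref{thm:exp} is $C\eta_n\sqrt V=o(\sqrt r)$. This proves (1), and also the upper bounds in (2) and (3).

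{\sc Step 3. (Balanced Networks)} By Theorem \ref{thm:exp},
\begin{equation}\label{eq:ballow}
\Risk(W,\alpha)^{1/2}\ge(1-C\eta_n)(\sigma^2V+b^2T^2)^{1/2}.
\end{equation}
If $\sigma^2V\ge r$, the lower bound follows. Otherwise (\ref{eq:Vlow}) gives $\alpha^2\le Kr/M=o(1)$, uniformly in $W$. Corollary \ref{cor:curve} then gives $\sigma^2V+b^2T^2\ge\gamma r=\{1-o(1)\}r$. This proves (2).

{\sc Step 4. (A Trade-off for All Networks)} Fix $\epsilon\in(0,1)$, and put $\gamma_\epsilon=\gamma^{1/(1-\epsilon)}$. We claim that for every network there exists $a>0$ with
\begin{equation}\label{eq:unbal}
V\ge(1-\epsilon)^2\gamma_\epsilon\,v(a),\qquad B\ge\epsilon(1-\epsilon)\gamma_\epsilon\,\beta(a).
\end{equation}
The difficulty is that $B$ gives little weight to clients with small $\omega_k$. We therefore observe the Markov chain $W$ only on the set $S=\{k:\omega_k\ge\epsilon\}$. Let $\pi$ be the stationary distribution of one closed irreducible class. Lemma \ref{lem:omega} and Markov's inequality give $\pi(S)\ge1-\epsilon$.

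Let $\tau_1<\tau_2<\cdots$ be the positive times at which the chain is in $S$. For $m,k\in S$, define
\[
J_{mk}=E_m\big[\gamma^{\tau_1}\,1\{\tau_1<\infty\text{ and the chain is at $k$ at time }\tau_1\}\big].
\]
The strong Markov property gives $(I-J)^{-1}=\alpha^{-1}R_{SS}$, where $R_{SS}$ is the principal submatrix on $S$. Let $\gamma'$ be the spectral radius of $J$. The row sums of $J$ are at most $\gamma$, so $\gamma'\le\gamma$.

Start the chain from $\nu=\pi(\cdot|S)$. By Kac's formula, each visit to $S$ has law $\nu$, and $E\tau_j=j/\pi(S)$. Jensen's inequality gives $\nu^\top J^j\one=E\gamma^{\tau_j}\ge\gamma_\epsilon^j$ for all $j$. Hence $\gamma'\ge\gamma_\epsilon$. By Bernoulli's inequality, $\alpha'=1-\gamma'\le\alpha/(1-\epsilon)$.

The matrix $W'=J/\gamma'$ is nonnegative with spectral radius one. At learning rate $\alpha'$, its resolvent is $R'=(\alpha'/\alpha)R_{SS}$. Its two factors therefore satisfy $V'\le V/(1-\epsilon)^2$ and
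\[
\gamma'T'=\tr(R'-\alpha'I)=\frac{\alpha'}{\alpha}\sum_{k\in S}(R_{kk}-\alpha)=\frac{\alpha'\gamma}{\alpha}\sum_{k\in S}\wt R_{kk}\le\frac{B}{\epsilon(1-\epsilon)} .
\]
Applying Corollary \ref{cor:curve} to $(W',\alpha')$ proves (\ref{eq:unbal}).

{\sc Step 5. (Conclusion)} Under the conditions of (3), we have $r\to\infty$. Theorem \ref{thm:exp} gives $\Risk(W,\alpha)^{1/2}\ge(\sigma^2V+b^2B^2)^{1/2}-O(1)$, uniformly in $(W,\alpha)$, since $\Gamma\le M$. As in Step 3, we may assume $\alpha^2\le Kr/M$, so that $\gamma_\epsilon\to1$ uniformly. By (\ref{eq:unbal}) and (\ref{eq:rlog}),
\[
\sigma^2V+b^2B^2\ge(1-\epsilon)^2\gamma_\epsilon^2\,r(\sigma,\epsilon b)=\{(1-\epsilon)^2+o(1)\}\,r .
\]
Since $\epsilon$ is arbitrary, (3) follows. \qed

\apart{B.4. Verification of the Three Cases}

{\sc Case 1.} Let $S_t$ be a random walk from $0$ with steps uniform on $\{1,\dots,D\}$, and let $d=(D+1)/2$ be its mean step. Put $q(k)=\sum_{t\ge0}\gamma^tP(S_t=k)$. For $0\le k<M$,
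\[
R_{m,m+k}=\alpha\sum_{j\ge0}q(k+jM),\qquad\gamma\wt R_{mm}=\alpha\sum_{j\ge1}q(jM).
\]
Let $t_k$ be the first time at which $S_t\ge k$. Then $q(k)=E[\gamma^{t_k}1\{S_{t_k}=k\}]$. The law of large numbers gives $t_k/k\to1/d$, and the renewal theorem gives $P(S_{t_k}=k)\to1/d$. Since $\alpha=ad/M$, we obtain $M\alpha\,q(\lfloor xM\rfloor)\to ae^{-ax}$ for every $x>0$. Also $q(k)\le\gamma^{k/D}\le e^{-ak/(2M)}$. By dominated convergence,
\[
V\to\int_0^1\Big(\frac{ae^{-ax}}{1-e^{-a}}\Big)^2dx=v(a),\qquad B_m=M\wt R_{mm}\to\sum_{j\ge1}ae^{-aj}=\beta(a).
\]

{\sc Case 2.} The chain is reversible with respect to $\pi_k\propto\sum_lc_{kl}$. By the spectral theorem, $(W^t)_{kk}=\int\lambda^t\,d\nu_k(\lambda)$ for a probability measure $\nu_k$ on $[-1,1]$ with $\nu_k(\{1\})\ge\pi_k$. Hence
\[
\wt R_{kk}=\alpha w_{kk}+\int\frac{\alpha\gamma\lambda^2}{1-\gamma\lambda}\,d\nu_k(\lambda)\ge\gamma\pi_k .
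\]
Lemma \ref{lem:omega} and the Cauchy--Schwarz inequality give $B\ge\gamma\sum_k\pi_k\omega_k\ge\gamma$. By (\ref{eq:Vlow}), either $\sigma^2V\ge\sigma^2+b^2$ or $\alpha^2\le(1+Kb^2)/M=o(1)$. In both cases $\sigma^2V+b^2B^2\ge\{1-o(1)\}(\sigma^2+b^2)$. Theorem \ref{thm:exp} completes the argument, since $M\eta_n^2\to0$.

{\sc Case 3.} Let $t_0=\lceil2\log M/(1-\rho)\rceil$. For $t>t_0$ we have $\tr(W^t)\ge1-M\rho^t\ge1-1/M$. By (\ref{eq:T}), $T\ge\gamma^{t_0}(1-1/M)$. Either $\sigma^2V\ge\sigma^2+b^2$, or $\alpha=O(M^{-1/2})$ and hence $\gamma^{t_0}\to1$. The claim follows from (\ref{eq:ballow}). \qed

\apart{B.5. Proof of Proposition \ref{prop:over}}

Let $\Delta_m=I-\alpha\wh\Sigma^{(m)}_{xx}$. For small $c$, the assumptions give $N\ge4$, $p\le N$, $\alpha\le1/2$ and $\alpha Kp/n\le\kappa/2$. By (\ref{eq:mom}),
\[
E\Delta_m^2\preceq\big\{(1-\alpha\kappa)^2+\alpha^2Kp/n\big\}I\preceq(1-\alpha\kappa)I .
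\]
By independence, $E\|\Delta_k\cdots\Delta_1x\|^2\le(1-\alpha\kappa)^k$ for every unit vector $x$ and every $k\le M$.

A block of $M$ iterations maps the error $e$ of client $1$ to $\Pi_1e+\chi_1$, where
\[
\Pi_1=\Delta_1\cdots\Delta_M,\qquad\chi_1=\alpha\sum_{k=1}^M\Delta_1\cdots\Delta_{k-1}\xi_k .
\]
Define $\Pi_m$ and $\chi_m$ by cyclic shifts. The terms of $\chi_m$ are martingale differences. For every unit vector $x$, it follows that
\[
E(x^\top\chi_m)^2\le\frac{\alpha^2K^2}n\sum_{k\ge0}(1-\alpha\kappa)^k=\frac{5K^2\log N}{\kappa^2N},\qquad
E\|\Pi_m\|_F^2\le pe^{-\alpha\kappa M}\le N^{-4}.
\]
Let $\mathcal F=\{\max_m\|\Pi_m\|\le N^{-1/2}\}$. Markov's inequality gives $P(\mathcal F^c)\le MN^{-3}\le N^{-2}$.

On $\mathcal F$, the $M$th power of the NGD map is a contraction. Thus NGD converges, and its limit satisfies $e_m=\Pi_me_m+\chi_m$. Hence $\|e_m\|\le2\|\chi_m\|$ and
\[
|u^\top e_m|\le|u^\top\chi_m|+2N^{-1/2}\|\chi_m\| .
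\]
Since $E\|\chi_m\|^2\le Cp\log N/N$ and $p\le N$, the right side has second moment at most $C\log N/N$. \qed

\end{document}
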